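\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\M}{\mathbb M}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\I}{\mathcal I}
\newcommand{\U}{\mathbf U}
\newcommand{\PO}{\mathcal P_\Omega}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sqm}{sq}
\DeclareMathOperator{\shm}{sh}

\title{\Large\bf The Worst-Case Kurdyka--{\L}ojasiewicz Exponent\\
of Nonconvex Low-Rank Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

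\begin{abstract}
In this paper, we determine how slowly tensor completion with a nonconvex spectral penalty can converge.
Xia, Ng and Zhang expressed the rate of their proximal majorization-minimization (PMM) algorithm through the Kurdyka--{\L}ojasiewicz (KL) exponent of the objective, and left that exponent open.
For the MCP and SCAD penalties on $n\times n\times n_3$ tensors with $n_3\le n^2$, we prove that its worst-case value is $1-2^{-\Theta(n^2q)}$ under every orthogonal transform.
Here $q$ is the order of the largest indecomposable block of the transform, so $q=n_3$ for the discrete cosine transform.
At nondegenerate points of tubal rank at most $r$, where $r\ge5$ and $q\le nr$, the value is $1-2^{-\Theta(nrq)}$.
The lower bound holds at the unique global minimizer of a noiseless, incoherent instance in which 99\% of the entries are observed.
On this instance PMM attains the rate predicted by the exponent from an open set of starting points.
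The construction performs order $m^2$ successive squarings with a bounded number of $m\times m$ matrix operations.
For matrices, it shows that the known exponents $1-2^{-O(n^2)}$ for rank-constrained least squares and $2^{-O(n^2)}$ for rank-constrained error bounds are optimal up to the constant multiplying $n^2$.
\end{abstract}

\section{Introduction}

Tensor completion recovers a low-rank array, such as a multispectral image or an MRI volume, from some of its entries.
A common approach applies an orthogonal transform $\U$ along the third mode and penalizes the singular values of the resulting slices $\widehat\X^{\langle k\rangle}$ \cite{SNZ}.
Xia, Ng and Zhang \cite{XNZ} studied this approach with a nonconvex penalty $g_\lambda$.
For $\X\in\R^{n\times n\times n_3}$, their completion model minimizes
\begin{equation}\label{model}
H(\X)=\underbrace{\frac1{2p}\|\PO(\X-\Y)\|_F^2}_{f(\X)}
+\beta\underbrace{\sum_{k=1}^{n_3}\sum_{j=1}^n g_\lambda\big(\sigma_j(\widehat\X^{\langle k\rangle})\big)}_{G_\lambda(\X)}
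+\delta_\B(\X).
\end{equation}
Here $\Omega$ is the set of observed entries of $\Y$, $p=|\Omega|/(n^2n_3)$, $\beta>0$, and $\delta_\B$ is the indicator function of the box $\B=\{\X:\|\X\|_\infty\le c\}$.

They solve (\ref{model}) by a proximal majorization-minimization (PMM) algorithm, whose rate depends on the Kurdyka--{\L}ojasiewicz (KL) exponent $\alpha$ of $H$ at the limit point $\tilde\X$.
By \cite[Theorem 4]{XNZ}, convergence is at least linear if $\alpha\le\frac12$, and otherwise
\begin{equation}\label{rate}
\|\X^t-\tilde\X\|_F=O\big(t^{-\frac{1-\alpha}{2\alpha-1}}\big).
\end{equation}
Their concluding remarks pose the analysis of $\alpha$ as an open problem.
We find its worst-case value, and thereby the extent to which (\ref{rate}) can be improved.

\subsection{KL Exponents of Sparse and Low-Rank Models}

For sparse vectors, Li and Pong \cite{LP} proved that least squares with the minimax concave penalty (MCP) or the smoothly clipped absolute deviation (SCAD) penalty always has exponent $\frac12$.
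For several convex matrix models, Yu, Li and Pong \cite{YLP} obtained the exponent $\frac12$ under strict complementarity.
Garber and Kaplan \cite{GK} derived linear rates for the tensor nuclear norm under a condition of the same kind.
More recently, exponents of matrix factorization problems were computed in \cite{JO,ERA}.
However, these results do not cover (\ref{model}).

For a rank constraint, the general bounds are much weaker.
Yu, Li and Pong \cite[Section 5.3]{YLP} gave an exponent of the form $1-2^{-O(n^2)}$ for rank-constrained least squares on $n\times n$ matrices.
For a nonempty set $S=\{\mathbf X:A(\mathbf X)=\mathbf b,\ \rank\mathbf X\le r\}$ with $A$ linear, Chen, Sun and Zhang \cite{CSZ} proved that, on compact sets,
\begin{equation}\label{eb}
\dist(\mathbf X,S)\lesssim\Big(\sum_{j>r}\sigma_j(\mathbf X)^2+\tfrac12\|A(\mathbf X)-\mathbf b\|^2\Big)^{\tau}
\end{equation}
with $\tau=1/(4\cdot9^{\,n(2n-r)-1})$.
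They noted that this exponent may be loose.

\subsection{Degenerate Instances}

The classical source of bad exponents is the chain $x_{i+1}=x_i^2$, in which each equation doubles the order of vanishing; see Koll\'ar \cite{Kol} and Sturm \cite{Stu}.
Tanigawa \cite{Tan} constructed positive semidefinite completion problems whose singularity degree is linear in $n$.
Shitov \cite{Shi} encoded arbitrary polynomial systems as rank-three matrix completion problems.
These matrix constructions spend at least one row on each multiplication or level of degeneracy.
A chain built in this way has order of vanishing $2^{O(n)}$, far from the upper bounds $2^{O(n^2)}$ above.
To our knowledge, it was not known which growth is correct, even for matrices with general linear measurements.

\subsection{The Contribution}

We show that the upper bounds have the correct growth, and that observations of single entries suffice to attain it.
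The worst-case value of $\log\frac1{1-\alpha}$ is proportional to the number of degrees of freedom in the slices that the transform couples.
We also show that PMM attains (\ref{rate}) on our instances, and that $\alpha$ can approach one under random sampling.

The main step is to fit a constant fraction of a squaring into each \emph{entry} of a matrix.
We order the entries so that one matrix product performs order $m^2$ squarings, up to terms of higher order.
This is in the spirit of Strassen's degeneration of matrix multiplication to a diagonal tensor \cite{Str}.
The required shear of the entries is computed with a bounded number of masks and Walsh--Hadamard transforms, by an identity familiar from quantum computation \cite{BV}.
We then pass the chain from slice to slice, and encode it by a block analogue of Shitov's reduction.
Our upper bound follows the standard route from quantifier elimination to {\L}ojasiewicz inequalities \cite{Sol,BM}.

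The paper is organized as follows.
After fixing notation, we state the bounds on the exponent in Section \ref{sec:kl} and the rate of PMM in Section \ref{sec:alg}.
Section \ref{sec:con} lists what remains open.
The proofs are in the appendices.

\subsection{Preliminaries}

The letter $C$ denotes absolute constants, which may change from line to line.
The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the instance.

Let $\U$ be a real orthogonal $n_3\times n_3$ matrix.
The \emph{slices} of $\X$ are the matrices $\widehat\X^{\langle k\rangle}=\sum_\ell\U_{k\ell}\X_{::\ell}$, and its \emph{tubes} are the vectors $\X_{ij:}$.
The product $\mathcal A\diamond\mathcal B$ multiplies corresponding slices, and $\I$ has identity matrices as slices.
The list of ranks of the slices is the multi-rank, and its maximum is the tubal rank.
We write $\|\X\|_\U$ for the largest spectral norm of a slice, and $\|\X\|_{\rm TTNN}$ for the sum of their nuclear norms.

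Permute the rows and columns of $\U$ into block diagonal form with as many blocks as possible.
The blocks are square, and $q$ denotes the largest of their orders.
If some row of $\U$ has no zero entry, as for the discrete cosine transform, then $q=n_3$.

Throughout, $g_\lambda$ is MCP with parameter $\gamma>0$ or SCAD with parameter $\gamma>1$; see \cite[Table 2]{XNZ}.
On $[0,\infty)$ it is nondecreasing, continuously differentiable and piecewise quadratic, with $g_\lambda(0)=0$ and $g_\lambda'(0+)=\lambda$.
On $[\gamma\lambda,\infty)$ it equals a constant $\bar g\le(\gamma+1)\lambda^2/2$.
The function $s_2(x)=\lambda|x|-g_\lambda(|x|)$ is convex with a $\mu$-Lipschitz derivative, where $\mu=1/\gamma$ for MCP and $\mu=1/(\gamma-1)$ for SCAD.
Write $G_\lambda=\lambda\|\cdot\|_{\rm TTNN}-S_2$.
By \cite{Lew}, both $S_2$ and $\frac\mu2\|\cdot\|_F^2-S_2$ are convex, so $\nabla S_2$ is $\mu$-Lipschitz.

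\begin{definition}
The KL exponent $\alpha(\tilde\X)$ of $H$ at a stationary point $\tilde\X$ is the infimum of those $\alpha\in[0,1)$ for which
\[
\dist(0,\partial H(\X))\gtrsim(H(\X)-H(\tilde\X))^\alpha
\]
holds for all $\X\in\B$ near $\tilde\X$ with $H(\X)>H(\tilde\X)$.
The point is nondegenerate if $\|\tilde\X\|_\infty<c$ and $\|\nabla f(\tilde\X)\|_\U<\beta\lambda$.
\end{definition}

At a nondegenerate point, the box is inactive and strict complementarity holds.

\section{KL Exponent of the Nonconvex Model}\label{sec:kl}

In this section, we give matching upper and lower bounds on the exponent, and then consider random sampling.

\subsection{Upper and Lower Bounds}

\begin{theorem}\label{upper}
For all data and parameters, every stationary point $\tilde\X$ of (\ref{model}) satisfies $\alpha(\tilde\X)\le1-2^{-Cn^2q}$.
If $\tilde\X$ is nondegenerate and has tubal rank at most $r$, where $r\ge1$, then $\alpha(\tilde\X)\le1-2^{-Cnrq}$.
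\end{theorem}

The proof is given in Appendix B.
Our main result is the converse.

\begin{theorem}\label{lower}
Let $0<\epsilon<1$, $n\ge C/\epsilon$, $5\le r\le n$ and $c>0$, and let $\U$ be any orthogonal matrix.
There exist a set $\Omega$ with $p\ge1-\epsilon$, a tensor $\X^*$ whose slices all have the same rank $r_0\le r$, and an integer $D\ge2$ with
\[
\log_2D\ \ge\ C^{-1}\epsilon^4\,nr\min\{q,nr\},
\]
such that the following statements hold.
\begin{enumerate}
\item[(i)] The nonzero singular values of all slices of $\X^*$ lie within a factor $60$ of each other.
In the compact SVD of each slice, every row of the two singular vector matrices has squared norm at most $20r_0/n$.
\item[(ii)] Let $\Y=\X^*$.
For all $\beta,\gamma$ and all sufficiently small $\lambda>0$, the tensor $\X^*$ is the unique global minimizer of $H$, it is nondegenerate, and
\[
\alpha(\X^*)=1-\frac1{2D}.
\]
\item[(iii)] Some $\X^\circ\in\B$ with the same multi-rank satisfies
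\[
\|\X^\circ-\X^*\|_F\ge\frac{c}{C\sqrt{n_3}},\qquad\|\PO(\X^\circ-\X^*)\|_F\le c\,8^{-D}.
\]
\end{enumerate}
\end{theorem}

The instance is built in Appendix C.
The proof is completed in Appendix D, where (\ref{lam}) gives an explicit range for $\lambda$.

\begin{remark}
Part (iii) shows that the degeneracy is not confined to an extremely small neighborhood of $\X^*$.
Two feasible tensors of the same multi-rank, at distance at least $c/(C\sqrt{n_3})$, agree on $\Omega$ to exponentially many digits.
\end{remark}

Taking $\epsilon=0.01$ in Theorem \ref{lower} and comparing with Theorem \ref{upper} gives the worst case.

\begin{corollary}
Let $n\ge C$ and $q\le n^2$.
The supremum of $\alpha(\tilde\X)$ over all data, parameters and stationary points is $1-2^{-\Theta(n^2q)}$.
If $5\le r\le n$ and $q\le nr$, the supremum over nondegenerate stationary points of tubal rank at most $r$ is $1-2^{-\Theta(nrq)}$.
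\end{corollary}

The case $n_3=1$ applies to the bounds of \cite{YLP,CSZ}.

\begin{corollary}\label{matrix}
For every $n\ge C$, there is a rank-constrained $n\times n$ matrix completion problem with a unique solution at which (\ref{eb}) fails for all $\tau>2^{-n^2/C}$.
The associated rank-constrained least squares function has KL exponent at least $1-2^{-n^2/C}$ there.
\end{corollary}

\subsection{Random Sampling}

The set $\Omega$ in Theorem \ref{lower} is chosen adversarially.
Random sampling does not restore a dimension-free exponent that is valid for all tensors, even at tubal rank five.

\begin{theorem}\label{random}
Fix $n_3$, $\U$, $c>0$ and $\pi\in(0,1)$.
Let $\Omega$ contain each entry independently with probability $\pi$, and let $5\le r\le\log n$.
With probability tending to one as $n\to\infty$, there exist a tensor $\X^*$ of tubal rank at most $r$ and an integer $D\ge n^{c_1r}$ for which Theorem \ref{lower}(ii) holds.
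Here $c_1>0$ depends only on $\pi$ and $n_3$.
\end{theorem}

The proof is given in Appendix E.
This tensor depends on $\Omega$, and we do not claim that it is incoherent.

\section{Optimization Algorithm}\label{sec:alg}

A large KL exponent only weakens the upper estimate (\ref{rate}).
In this section, we show that the iterates are in fact that slow.

\subsection{PMM Algorithm}

Given $\X^t\in\B$, the algorithm of \cite{XNZ} forms the convex function
\[
Q_t(\X)=\langle\nabla f(\X^t)-\beta\nabla S_2(\X^t),\X\rangle+\frac\rho2\|\X-\X^t\|_F^2+\beta\lambda\|\X\|_{\rm TTNN}+\delta_\B(\X).
\]
It accepts any $\X^{t+1}$ with $\dist(0,\partial Q_t(\X^{t+1}))\le\xi\rho\|\X^{t+1}-\X^t\|_F$, where $0<\xi<\frac12$ and $(1-2\xi)\rho>1/p$.
The iterates satisfy the descent conditions of \cite{ABS}:
\begin{align}
H(\X^{t+1})+a\|\X^{t+1}-\X^t\|_F^2&\le H(\X^t),\label{H1}\\
\dist(0,\partial H(\X^{t+1}))&\le\nu\|\X^{t+1}-\X^t\|_F.\label{H2}
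\end{align}
Indeed, (\ref{H1}) holds with $2a=(1-2\xi)\rho-1/p$ by \cite[Appendix G]{XNZ}.
Since $\nabla f$ and $\nabla S_2$ are Lipschitz, comparing $\partial H$ with $\partial Q_t$ at $\X^{t+1}$ gives (\ref{H2}) with $\nu=1/p+\beta\mu+(1+\xi)\rho$.

\subsection{Convergence Analysis}

\begin{theorem}\label{slow}
Let $H$, $\X^*$ and $D$ be as in Theorem \ref{lower}(ii) or Theorem \ref{random}, and let $a,\nu>0$.
There is a nonempty open set $\mathbb O\subset\B$, with $\X^*$ in its closure, such that every sequence satisfying (\ref{H1}) and (\ref{H2}) with $\X^0\in\mathbb O$ obeys
\[
\|\X^t-\X^*\|_F\asymp t^{-\frac1{2D-2}},\qquad H(\X^t)-H(\X^*)\asymp t^{-\frac D{D-1}}\qquad(t\to\infty).
\]
\end{theorem}

The proof is given in Appendix F.
For $\alpha=1-\frac1{2D}$ we have $\frac{1-\alpha}{2\alpha-1}=\frac1{2D-2}$, so (\ref{rate}) is attained.
Together with Theorem \ref{upper}, this shows that the best rate $O(t^{-\omega})$ valid for PMM on all instances has $\omega=2^{-\Theta(n^2q)}$, provided $n\ge C$ and $q\le n^2$.
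Neither tuning $\rho$ nor solving the subproblems exactly changes this conclusion.

\section{Concluding Remarks}\label{sec:con}

We have determined the worst-case KL exponent of (\ref{model}) for MCP and SCAD, up to a constant factor in $\log\frac1{1-\alpha}$, and shown that PMM attains the corresponding rate.
Strict complementarity, incoherence, uniqueness of the minimizer and a high sampling ratio do not exclude this behavior, even together.

Our bounds do not match for very long tubes with $q>nr$, or under random sampling.
The construction does not cover tubal ranks below five.
It also relies on the penalty being eventually constant, so the logarithmic penalty remains open.

\section*{Appendix A. Auxiliary Lemmas}

A system $\Phi(z)=0$ of real polynomial equations has \emph{type $D$} if the algebra $\R[z]/(\Phi)$ is isomorphic to $\R[s]/(s^D)$.
Such a system has exactly one solution.
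The type is preserved by invertible linear changes of the unknowns or equations.
It is also preserved by adding or eliminating an unknown $z'$ together with an equation $z'=P(z)$, where $P$ is a polynomial.

\begin{lemma}\label{chain}
Let $M\ge1$ and $x_{M+1}=0$.
For $1\le i\le M$, let
\[
\phi_i(x)=x_i^2+e_i(x)-x_{i+1},\qquad e_i(x)=\sum_{(u,v)\in E_i}x_ux_v,
\]
where $E_i\subset\{1,\dots,M\}^2$ contains only pairs with $\max\{u,v\}>i$.
Then $\phi_1=\dots=\phi_M=0$ has type $D=2^M$.
Moreover, some $x^\circ\in\R^M$ with $x_1^\circ=\frac1{16}$ and $\|x^\circ\|_1\le\frac18$ satisfies $\phi_i(x^\circ)=0$ for $i<M$ and $|\phi_M(x^\circ)|\le\frac14 8^{-D}$.
\end{lemma}

\begin{proof}
If $x_u=0$ for all $u>i$, then $\phi_i=x_i^2$.
By downward induction, the origin is the only complex solution.
The ideal therefore contains a power of $(x_1,\dots,x_M)$, and the quotient may be computed in formal power series.
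By the implicit function theorem, the first $M-1$ equations express each $x_i$ as a series in $s=x_1$, of some order $o_i\ge1$.
As $e_M=0$, the quotient is $\R[[s]]/(x_M(s)^2)$.

We show that $o_i=2^{i-1}$, which is clear for $i=1$.
Suppose it holds for some $i<M$, and let $o=\min_{u>i}o_u$.
This is finite, since otherwise $\phi_i=0$ gives $x_i^2=0$.
For $i<j<M$, every monomial of $x_j^2+e_j$ has order greater than $o$, so $o_{j+1}>o$.
Hence $o=o_{i+1}$.
Since $e_i$ also has order greater than $o$, the identity $x_i^2=x_{i+1}-e_i$ gives $o_{i+1}=2o_i$.
Thus the type is $2o_M=2^M$.

For the last claim, put $b_i=\frac12 8^{-2^{i-1}}$, so that $b_1=\frac1{16}$ and $b_{i+1}=2b_i^2\le b_i/8$.
On the box given by $x_1=b_1$ and $0\le x_i\le b_i$,
\[
0\le x_i^2+e_i(x)\le b_i^2+2\Big(\sum_{u>i}b_u\Big)\Big(\sum_vb_v\Big)\le b_i^2+8b_{i+1}b_1=b_{i+1}.
\]
The map replacing each $x_{i+1}$, $i<M$, by $x_i^2+e_i(x)$ preserves this box.
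Brouwer's theorem gives a fixed point $x^\circ$, and $0\le\phi_M(x^\circ)\le b_M^2=\frac14 8^{-D}$.
\end{proof}

An \emph{operation} on $m\times m$ matrices is one of the following:
adding or multiplying two available matrices;
multiplying an available matrix, on either side, by a constant matrix of spectral norm at most one;
or applying a mask, that is, setting prescribed entries to zero.
The available matrices are the inputs and the results of earlier operations.

\begin{lemma}\label{square}
Let $m\in\{1,4,16,\dots\}$.
There exist an ordered list of $N\ge m^2/16$ positions and two maps $\sqm$ and $\shm$, each computable with at most $C$ operations, with the following property.
Suppose $\mathbf A$ and $\mathbf A'$ are supported on the list, with entries $x_1,\dots,x_N$ and $x_1',\dots,x_N'$.
Then $\sqm(\mathbf A)$ and $\shm(\mathbf A,\mathbf A')$ are supported on the list, and
\begin{enumerate}
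\item[(i)] the $i$-th entry of $\sqm(\mathbf A)$ is $x_i^2+\sum_{(u,v)\in E_i}x_ux_v$, for a set $E_i$ of pairs with $\max\{u,v\}>i$;
\item[(ii)] the entries of $\shm(\mathbf A,\mathbf A')$ are $x_2,\dots,x_N,x_1'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m=b^2$, and index rows and columns by $i=(i_1,i_2)$ and $j=(j_1,j_2)$ in $\{0,\dots,b-1\}^2$.

\textbf{Step 1. Exchanging two indices.}
Regard the indices as bit strings, with bitwise sum $\oplus$, and let $\mathbf F_{jl}=m^{-1/2}(-1)^{j\cdot l}$.
Given a map $\varphi$ on indices, put $\mathbf\Xi_{il}=(-1)^{\varphi(i)\cdot l}$.
With $\circ$ denoting the entrywise product,
\[
\big(((\mathbf Z\mathbf F)\circ\mathbf\Xi)\mathbf F\big)_{ij}
=\frac1m\sum_{j',l}\mathbf Z_{ij'}(-1)^{(j'\oplus\varphi(i)\oplus j)\cdot l}
=\mathbf Z_{i,\,j\oplus\varphi(i)}.
\]
The matrix $\mathbf F$ is orthogonal, and entrywise multiplication by $\mathbf\Xi$ is the difference of two masks.
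Hence the substitution $j_1\mapsto j_1\oplus i_2$ costs at most $C$ operations.
By symmetry, so does $i_2\mapsto i_2\oplus j_1$.
Applying the first, the second and the first again exchanges $i_2$ and $j_1$.
We can therefore compute the involution $\mathbf Z\mapsto\mathbf Z^\sharp$ given by
\[
\mathbf Z^\sharp_{(i_1,j_1),(i_2,j_2)}=\mathbf Z_{(i_1,i_2),(j_1,j_2)}.
\]

\textbf{Step 2. Shearing.}
Now add indices coordinatewise modulo $b$.
Let $\mathbf P$ be the matrix of a permutation of $\mathbb Z_b^2$.
The map $\mathbf Z\mapsto(\mathbf P\mathbf Z^\sharp\mathbf P^T)^\sharp$ moves each entry by applying that permutation to both $(i_1,j_1)$ and $(i_2,j_2)$.
With the permutation $(u,v)\mapsto(v,u+v)$, it turns $\mathbf A$ into the matrix $\mathbf B$ with $\mathbf B_{j,i+j}=\mathbf A_{ij}$.
With $(u,v)\mapsto(u,v-u)$, it turns $\mathbf A\mathbf B$ into the matrix whose $(i,j)$ entry is
\begin{equation}\label{prod}
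(\mathbf A\mathbf B)_{i,i+j}=\sum_{j'}\mathbf A_{i,j'}\,\mathbf A_{i+j-j',\,j'}.
\end{equation}

\textbf{Step 3. Ordering.}
Let $\Gamma=\{0,\dots,\lceil b/2\rceil-1\}^2$, ordered lexicographically.
The list is $\Gamma\times\Gamma$, ordered by rows and then by columns, so $N\ge m^2/16$.
Define $\sqm(\mathbf A)$ as (\ref{prod}) masked to the list.
Fix $i,j\in\Gamma$.
A nonzero term of (\ref{prod}) has the form $\mathbf A_{ij'}\mathbf A_{i'j'}$, with $i',j'\in\Gamma$ and $i'+j'\equiv i+j$.
Both sums have coordinates in $[0,b-1]$, so they are equal in $\mathbb Z^2$.
The term $j'=j$ is $\mathbf A_{ij}^2$.
If $j'>j$, then $(i,j')$ comes after $(i,j)$.
If $j'<j$, then $i'>i$, so $(i',j')$ comes after $(i,j)$.
Distinct $j'$ give distinct pairs of positions, which proves (i).

Finally, write $\Gamma=\{u_1<\dots<u_d\}$, and let $\mathbf E_{uv}$ denote the matrix units.
Put $\mathbf S=\sum_{l<d}\mathbf E_{u_{l+1}u_l}$ and $\mathbf E=\mathbf E_{u_1u_d}$.
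Then $\shm(\mathbf A,\mathbf A')=\mathbf A\mathbf S+\mathbf S^T\mathbf A\mathbf E+\mathbf E^T\mathbf A'\mathbf E$ satisfies (ii).
\end{proof}

\begin{lemma}\label{walk}
There are row indices $k_1,\dots,k_{2q}$ of $\U$, none occurring more than twice, and column indices $\ell_1,\dots,\ell_{2q-1}$, such that $\U_{k_\tau\ell_\tau}\U_{k_{\tau+1}\ell_\tau}\ne0$ for all $\tau$.
\end{lemma}

\begin{proof}
Let $\mathbf V$ be an indecomposable block of order $q$.
As $\det\mathbf V\ne0$, we may permute its columns so that its diagonal has no zero.
Draw an arc $k\to k'$ when $\mathbf V_{k'k}\ne0$, and let $S$ be the set reachable from the first index.
The columns indexed by $S$ are supported on $S$, so they span $\R^S$.
The other columns then vanish on $S$ by orthogonality.
Indecomposability forces $|S|=q$, so there is a spanning tree directed away from the first index.
For a vertex $k$ with children $k_1',\dots,k_d'$, define recursively the sequence $W(k)=(k,W(k_1'),\dots,W(k_d'),k)$.
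Each adjacent pair created at this step lies in $\{k,k_1',\dots,k_d'\}$, and these rows are nonzero in column $k$.
The sequence of the root has the required properties.
\end{proof}

Since $S_2$ is continuously differentiable, $\partial H=\nabla f+\beta\partial G_\lambda+N_\B$, where $N_\B$ is the normal cone.
Let $\widehat\X^{\langle k\rangle}=\mathbf P_k\mathbf\Sigma_k\mathbf Q_k^T$ be compact SVDs.
By the formulas for spectral functions in \cite{Lew}, $\partial G_\lambda(\X)$ consists of the tensors with slices
\begin{equation}\label{sub}
\mathbf P_k\,g_\lambda'(\mathbf\Sigma_k)\mathbf Q_k^T+\mathbf W_k,\qquad
\mathbf P_k^T\mathbf W_k=0,\quad\mathbf W_k\mathbf Q_k=0,\quad\|\mathbf W_k\|\le\lambda.
\end{equation}

\begin{lemma}\label{ident}
Let $\tilde\X$ be nondegenerate, and let $\M$ be the manifold of tensors with the same multi-rank.
For $\X$ near $\tilde\X$, we have $\dist(0,\partial H(\X))\gtrsim1$ if $\X\notin\M$.
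If $\X\in\M$, this distance equals the norm of the Riemannian gradient of $H|_\M$.
\end{lemma}

\begin{proof}
Near $\tilde\X$, the box is inactive and $\|\nabla f\|_\U$ stays below $\beta\lambda$ by a fixed margin.
If $\X\notin\M$, some slice has a small positive singular value $\sigma$, with singular vectors $\mathbf u,\mathbf v$.
By (\ref{sub}), the corresponding slice $\mathbf Z$ of any subgradient of $H$ satisfies
$\mathbf u^T\mathbf Z\mathbf v\ge\beta g_\lambda'(\sigma)-\|\nabla f(\X)\|_\U\gtrsim1$.
If $\X\in\M$, the tangential part of every subgradient is the Riemannian gradient.
The normal part of each slice of $\nabla f(\X)$ has spectral norm below $\beta\lambda$, so it is cancelled by a suitable $\beta\mathbf W_k$.
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{upper}}

We use two published facts.
First, a semialgebraic function that is continuous on its closed domain satisfies the KL inequality with some exponent below one \cite[Theorem 3.1]{BDL}.
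Second, suppose $S\subset\R^2$ is the projection of a semialgebraic subset of $\R^{K+2}$ described by polynomials of degree at most $C$.
Then $S$ has a quantifier-free description by polynomials of degree at most $\Delta=2^{O(K)}$, regardless of the number of original polynomials \cite[Theorem 14.16]{BPR}.

\textbf{Step 1.}
Suppose such a set $S$ satisfies $v\gtrsim h^{2\alpha_0}$ for $(h,v)\in S$ with small $h>0$, where $\alpha_0<1$.
We claim that $v\gtrsim h^{2-1/\Delta}$ there.
The function $\psi(h)=\inf\{v:(h,v)\in S\}$ is semialgebraic.
If it is infinite for all small $h>0$, there is nothing to prove.
Otherwise it is finite and positive for small $h>0$, and $\psi(h)\asymp h^e$ for a rational $e\le2\alpha_0<2$.
Its graph lies in the boundary of $S$.
Hence, for small $h$, it lies in the zero set of a nonzero polynomial of degree at most $\Delta$.
Two distinct monomials $h^iv^j$ and $h^{i'}v^{j'}$ of that polynomial must have the same order along the graph.
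Thus $e=(i'-i)/(j-j')$ has denominator at most $\Delta$, and $e\le2-1/\Delta$.

\textbf{Step 2.}
Assume $q=n_3$, and fix one of the finitely many multi-ranks.
Let $S$ consist of the pairs $(H(\X)-H(\tilde\X),\|\Z\|_F^2)$, where $\X\in\B$ has that multi-rank and lies in a small ball about $\tilde\X$, and $\Z\in\partial H(\X)$.
As variables, take the compact SVDs, the values of $g_\lambda$ and $g_\lambda'$ at the singular values, the matrices $\mathbf W_k$ in (\ref{sub}), and an element of $N_\B(\X)$.
There are $O(n^2q)$ variables, and all conditions have bounded degree.
The first fact and Step 1 give $\alpha(\tilde\X)\le1-\frac1{2\Delta}\le1-2^{-Cn^2q}$.

If $\tilde\X$ is nondegenerate, Lemma \ref{ident} lets us restrict to $\X\in\M$ and take $\Z$ to be the Riemannian gradient.
With $\mathbf G_k$ denoting the slices of $\nabla f(\X)$, the slices of $\Z$ are
\[
\mathbf G_k-(\mathbf I-\mathbf P_k\mathbf P_k^T)\mathbf G_k(\mathbf I-\mathbf Q_k\mathbf Q_k^T)+\beta\mathbf P_k\,g_\lambda'(\mathbf\Sigma_k)\mathbf Q_k^T.
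\]
Both coordinates of $S$ are now polynomials of bounded degree in the compact SVDs and the values of $g_\lambda$ and $g_\lambda'$.
These are $O(nrq)$ variables, which gives the second bound.

\textbf{Step 3.}
In general, the blocks of $\U$ split $H$ into a sum of at most $n_3$ functions $H_i$ of disjoint variables.
Step 2 applies to each $H_i$, since it did not use the value of $p$.
If $H$ exceeds its value at $\tilde\X$ by $h>0$, then some $H_i$ exceeds its own value by at least $h/n_3$.
Since $\dist(0,\partial H)\ge\dist(0,\partial H_i)$, both bounds pass to $H$. \qed

\section*{Appendix C. Construction of the Instance}

We first express a long chain by few tensor equations.
A \emph{basic equation} in $m\times m\times n_3$ tensors has the form
\begin{equation}\label{basic}
\mathcal P_\Theta(\mathcal A_1\diamond\mathcal B_1+\mathcal A_2\diamond\mathcal B_2+\mathcal A_3\diamond\mathcal B_3)=0.
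\end{equation}
Here $\Theta$ is any set of entries, and each factor is an unknown tensor or a constant tensor with $\|\cdot\|_\U\le1$.

An operation as in Lemma \ref{square} can be performed on all slices at once, with constants that depend on the slice.
It costs one new unknown and at most two basic equations.
In particular, a mask common to all slices is a projection $\mathcal P_\Theta$ onto a union of tubes.
The relation $\Z'=\mathcal P_\Theta(\Z)$ is then expressed by $\mathcal P_\Theta(\Z'-\Z)=0$ and $\mathcal P_{\Theta^c}(\Z')=0$.

\begin{lemma}\label{system}
Let $m$ and $N$ be as in Lemma \ref{square}, let $J\ge1$, and put $M=JN\min\{q,Jm^2\}$.
There is a system of $e$ basic equations in $v$ unknown tensors which has type $D=2^M$ and whose solution is zero.
It satisfies $3v+e\le C_1J$ for an absolute constant $C_1\ge5$.
Moreover, some assignment has total residual norm at most $\frac14 8^{-D}$, while every unknown has $\|\cdot\|_\U\le C$ and some unknown has Frobenius norm at least $\frac1{16}$.
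\end{lemma}

\begin{proof}
Take unknowns $\mathcal T_{\iota,j}$ for $\iota\in\{1,2\}$ and $1\le j\le J+1$, and $\mathcal W_1,\dots,\mathcal W_J$.
Call the $k$-th slices of $\mathcal T_{\iota,1},\dots,\mathcal T_{\iota,J+1}$ the \emph{lane} $(k,\iota)$.
Its input and output are the entries in the first listed position of its first and last matrix, respectively.

Let $w=\min\{q,Jm^2\}$, and take $k_\tau,\ell_\tau$ from Lemma \ref{walk}.
Since no index occurs more than twice, we can assign distinct lanes $(k_\tau,\iota_\tau)$ to $\tau=1,\dots,w$.
Denote their inputs and outputs by ${\rm in}_\tau$ and ${\rm out}_\tau$.
For each $\tau<w$, choose a different tube among the $Jm^2$ tubes of the $\mathcal W_j$, and call its $\ell_\tau$-th entry $\zeta_\tau$.
Impose the following conditions.
\begin{enumerate}
\item[(a)] The slices of $\mathcal T_{\iota,j}$ are supported on the list for $j\le J$, and on its first position for $j=J+1$.
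\item[(b)] In every slice, $\sqm(\mathcal T_{\iota,j})-\shm(\mathcal T_{\iota,j},\mathcal T_{\iota,j+1})=0$ for $j\le J$.
\item[(c)] All unassigned lanes vanish.
\item[(d)] All entries of the $\mathcal W_j$ other than the $\zeta_\tau$ vanish.
\item[(e)] We have ${\rm out}_w=0$ and, for $\tau<w$,
\[
\U_{k_\tau\ell_\tau}{\rm out}_\tau=\U_{k_\tau\ell_\tau}\zeta_\tau,\qquad
\U_{k_{\tau+1}\ell_\tau}{\rm in}_{\tau+1}=\U_{k_{\tau+1}\ell_\tau}\zeta_\tau.
\]
\end{enumerate}

Conditions (a) and (d) are $O(J)$ basic equations.
So is (c), using constant tensors whose slices are $\mathbf I$ or $0$.
Condition (b) costs $O(J)$ operations by Lemma \ref{square}.
Under (d), the tube containing $\zeta_\tau$ has the value $\U_{k\ell_\tau}\zeta_\tau$ in slice $k$.
Hence, for each $\iota$, all output conditions in (e) are expressed by a single equation
\[
\mathcal E_0\diamond\mathcal T_{\iota,J+1}\diamond\mathcal F_0=\sum_{j=1}^J\mathcal E_j\diamond\mathcal W_j\diamond\mathcal F_j.
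\]
The slices of these constants are matrix units times scalars in $[-1,1]$, and in each slice at most one term on the right is nonzero.
The input conditions are expressed in the same way.
The total cost is $O(J)$.

Now eliminate the results of the operations and the entries that are set to zero.
By Lemma \ref{walk}, condition (e) identifies ${\rm out}_\tau$, $\zeta_\tau$ and ${\rm in}_{\tau+1}$.
There remain $wJN=M$ scalar unknowns.
Number them by $\tau$, then by $j$, and then by position in the list.
The equations (b) become exactly a system as in Lemma \ref{chain}, so the type is $2^M$.
The zero assignment is a solution.

The point $x^\circ$ of Lemma \ref{chain} determines an assignment that violates only one basic equation, from (b), in one entry of one slice.
The size of the violation is $|\phi_M(x^\circ)|$.
The slices of the $\mathcal T_{\iota,j}$ and $\mathcal W_j$ have Frobenius norm at most $\frac18$.
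Every other unknown results from boundedly many operations, or is a partial sum with at most one nonzero term per slice.
This gives the norm bounds.
\end{proof}

Next we turn the system into a completion problem.
For tensors $\mathcal K,\mathcal L,\mathcal R$ with slices of sizes $r_0\times r_0$, $(n-r_0)\times r_0$ and $r_0\times(n-r_0)$, put
\[
z=(\mathcal K,\mathcal L,\mathcal R),\qquad
\Psi(z)=\begin{pmatrix}\mathcal K&\mathcal K\diamond\mathcal R\\ \mathcal L&\mathcal L\diamond\mathcal R\end{pmatrix}.
\]
Where the slices of $\mathcal K$ are invertible, $\Psi$ is a diffeomorphism onto the tensors whose slices have rank $r_0$ and invertible leading $r_0\times r_0$ blocks.

\begin{definition}
Let $\kappa>0$ and $\X^*=\kappa\Psi(z^*)$, where $z^*=(\I,\mathcal L^*,\mathcal R^*)$.
The pair $(\Omega,\X^*)$ has type $D$ if $\Omega$ contains the leading $r_0\times r_0\times n_3$ block and the system $\PO(\Psi(z)-\Psi(z^*))=0$ has type $D$.
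\end{definition}

\begin{lemma}\label{encode}
Under the hypotheses of Theorem \ref{lower}, there is a pair of type $D$ with $\|\X^*\|_\infty<c$ that satisfies the stated bounds on $p$, $r_0$ and $D$, as well as parts (i) and (iii).
\end{lemma}

\begin{proof}
\textbf{Step 1. Parameters.}
Put $n'=\epsilon n/(2C_1)$, which is at least one by hypothesis.
Let $m$ be the largest power of four not exceeding $\min\{r/5,n'\}$, and put $J=\lfloor n'/m\rfloor$ and $r_0=5m$.
Then $Jm\ge n'/2$ and $m\ge\epsilon r/(8C_1)$, so $Jm^2\ge\epsilon^2nr/(32C_1^2)$.
The system of Lemma \ref{system} therefore has the required type.
Also, $r_0\le\min\{r,n/2\}$ and $n_{\rm a}:=(3v+e)m\le\epsilon n/2$.

\textbf{Step 2. The factors.}
We describe templates for $\mathcal L$ and $\mathcal R$, made of $m\times m\times n_3$ blocks.
For each equation (\ref{basic}), give $\mathcal L$ a block row and $\mathcal R$ a block column, with blocks
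\[
(\mathcal A_1,\mathcal A_2,\mathcal A_3,\I,0)\qquad\text{and}\qquad(\mathcal B_1,\mathcal B_2,\mathcal B_3,0,\I).
\]
Constant factors are entered as they are.
Each occurrence of an unknown is replaced by a separate free block.

Let $\mathcal U_i$ be the triple of blocks with $\I$ in place $i$ and zero elsewhere.
For each unknown $\Z$ and each $i\in\{1,2,3\}$, add a block row and a block column, both labeled $(\Z,i)$, with blocks
\[
(-\mathcal U_i,\I,\Z_i')\qquad\text{and}\qquad(-\mathcal U_i,\Z_i,-\I),
\]
where $\Z_i'$ and $\Z_i$ are free.
Call the $n_{\rm a}$ rows and $n_{\rm a}$ columns introduced so far \emph{active}.
Fill the rest of $\mathcal L$ and $\mathcal R$ with as many identity tensors of order $r_0$ as fit, followed by zeros.
Define $z^*$ by setting $\mathcal K=\I$ and all free blocks to zero.

\textbf{Step 3. The observations.}
Let $\Omega$ contain the leading block, and the positions of all constant blocks of the templates in the lower left and upper right parts of $\Psi$.
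These observations impose $\mathcal K=\I$ and force $\mathcal L$ and $\mathcal R$ to follow the templates.
In $\mathcal L\diamond\mathcal R$, observe the following.
\begin{itemize}
\item The block in row $(\Z,j)$ and column $(\Z,i)$, for all $\Z,i,j$.
It equals a constant plus $\Z_i-\Z_j'$.
This identifies the six free blocks belonging to $\Z$.
\item The block in the row of an equation and column $(\Z,i)$, whenever the factor $\mathcal A_i$ is $\Z$.
It equals $\Z_i-\mathcal A_i$.
\item The block in row $(\Z,j)$ and the column of an equation, whenever the factor $\mathcal B_j$ is $\Z$.
It equals $\Z_j'-\mathcal B_j$.
\item The entries $\Theta$ of the block in the row and column of each equation.
This block equals $\sum_i\mathcal A_i\diamond\mathcal B_i$.
\item All entries whose row and column are both inactive.
These are constant on the templates.
\end{itemize}
The first three items are linear equations identifying all copies of each unknown.
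After eliminating the copies, we are left with the system of Lemma \ref{system}.
Hence the pair has type $D$.
Moreover, $p\ge(1-n_{\rm a}/n)^2\ge1-\epsilon$.

\textbf{Step 4. Part (i).}
Each slice of $\Psi(z^*)$ factors as $\binom{\mathbf I}{\mathbf L}(\mathbf I\ \ \mathbf R)$.
The inactive rows of the left factor contain $\lfloor(n-n_{\rm a})/(5m)\rfloor\ge n/(20m)$ copies of the identity.
Each active block row has squared spectral norm at most $5$.
The Gram matrix of the left factor therefore has eigenvalues between $n/(20m)$ and $n/(5m)+5n_{\rm a}/m\le3n/m$.
The same holds for the right factor.
Thus all nonzero singular values lie in $[n/(20m),3n/m]$.
Each row of the left factor has squared norm at most $5$, so the corresponding row of the left singular vector matrix has squared norm at most $100m/n=20r_0/n$.
The right side is symmetric.

\textbf{Step 5. Part (iii).}
Define $z^\circ$ by inserting the assignment of Lemma \ref{system} into all free blocks.
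Then
\[
\|\PO(\Psi(z^\circ)-\Psi(z^*))\|_F\le\tfrac14 8^{-D},\qquad\|\Psi(z^\circ)-\Psi(z^*)\|_F\ge\tfrac1{16}.
\]
The entries of the slices of both tensors are bounded by an absolute constant $C_2\ge1$.
Their untransformed entries are therefore bounded by $C_2\sqrt{n_3}$.
Take $\kappa=c/(2C_2\sqrt{n_3})$, $\X^*=\kappa\Psi(z^*)$ and $\X^\circ=\kappa\Psi(z^\circ)$.
\end{proof}

\section*{Appendix D. Proof of Theorem \ref{lower} and Corollary \ref{matrix}}

Theorem \ref{lower} follows from Lemma \ref{encode} and the next lemma.
Let $\M$ be the manifold of tensors whose slices all have rank $r_0$, and put $h=H-H(\X^*)$.

\begin{lemma}\label{normal}
Let $(\Omega,\X^*)$ have type $D\ge2$, with $\|\X^*\|_\infty<c$ and $\Y=\X^*$.
Suppose that
\begin{equation}\label{lam}
0<\lambda<\frac{\kappa}{\gamma+\sqrt{\beta(\gamma+1)r_0n_3}}.
\end{equation}
Then $\X^*$ is the unique global minimizer of $H$ and is nondegenerate.
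There are smooth local coordinates $(s,y)$ on $\M$, centered at $\X^*$ and with $s\in\R$, in which
\begin{equation}\label{nf}
h=f=s^{2D}+\|y\|^2,\qquad\dist(0,\partial H)\asymp|s|^{2D-1}+\|y\|.
\end{equation}
In particular, $\alpha(\X^*)=1-\frac1{2D}$.
\end{lemma}

\begin{proof}
Suppose $H(\X)\le H(\X^*)$.
Since $H(\X^*)\le\beta r_0n_3\bar g$, we have $\|\PO(\X-\X^*)\|_F\le\lambda\sqrt{\beta(\gamma+1)r_0n_3}$.
The leading block is fully observed, so in each slice it lies within this distance of $\kappa\mathbf I$.
By (\ref{lam}), each slice of $\X$ has $r_0$ singular values above $\gamma\lambda$.
These alone contribute $\beta r_0n_3\bar g$ to $H(\X)$.
Hence $f(\X)=0$ and all other singular values vanish.
Thus $\X=\kappa\Psi(z)$, where $z$ solves $\Phi(z):=\PO(\Psi(z)-\Psi(z^*))=0$, and so $\X=\X^*$.
Nondegeneracy follows from $\nabla f(\X^*)=0$.

Near $\X^*$ the penalty is constant on $\M$, so $h$ equals $F(z)=\frac{\kappa^2}{2p}\|\Phi(z)\|^2$ there.
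The isomorphism $\R[z]/(\Phi)\cong\R[u]/(u^D)$ has three consequences.
\begin{enumerate}
\item[(a)] The maximal ideal modulo its square has dimension one.
So $\ker\Phi'(z^*)$ has dimension one, and $\nabla^2F(z^*)$ is positive semidefinite of corank one.
\item[(b)] Every monomial of degree $D$ in $z-z^*$ lies in $(\Phi)$.
So $F(z)\gtrsim\|z-z^*\|^{2D}$ near $z^*$.
\item[(c)] The images of the coordinates define a polynomial curve $z(u)$ with $z(0)=z^*$ and $\Phi(z(u))=O(u^D)$.
Surjectivity gives $z'(0)\ne0$.
\end{enumerate}
The splitting lemma \cite{GM} states that, in suitable smooth coordinates near a critical point, a smooth function is the sum of the nondegenerate part of its Hessian form and a function of the kernel variables.
By (a), it gives $F=F_0(s)+\|y\|^2$ with $s\in\R$.
By (b), $F_0(s)\gtrsim s^{2D}$.
Along the curve in (c) we have $F=O(u^{2D})$, so $y=O(u^D)$.
As $D\ge2$ and $z'(0)\ne0$, it follows that $ds/du\ne0$ at $u=0$.
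Thus $F_0(s)\asymp s^{2D}$, and $F_0(s)=s^{2D}F_1(s)$ with $F_1$ smooth and positive.
Replacing $s$ by $sF_1(s)^{1/(2D)}$ gives the first part of (\ref{nf}).

The second part follows from Lemma \ref{ident}.
By (\ref{nf}) on $\M$, and Lemma \ref{ident} off $\M$, the KL inequality holds with exponent $1-\frac1{2D}$.
The points with $y=0$ rule out every smaller exponent.
\end{proof}

For Corollary \ref{matrix}, take $n_3=1$, $r=n$ and $\epsilon=\frac12$, and impose $\rank\mathbf X\le r_0$.
Every solution has an invertible leading block, so $\X^*$ is the only solution.
Near $\X^*$ the rank constraint defines $\M$.
Hence (\ref{nf}) shows that the constrained least squares function has KL exponent $1-\frac1{2D}$.
On the curve $y=0$, the two sides of (\ref{eb}) have orders $|s|$ and $|s|^{2D\tau}$, which forces $\tau\le\frac1{2D}$. \qed

\section*{Appendix E. Proof of Theorem \ref{random}}

Let $\pi_0=\min\{\pi,1-\pi\}^{n_3}$ and $n_0=\lfloor\log n/(2\log(1/\pi_0))\rfloor$.
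Any prescribed observation pattern on $n_0$ tubes has probability at least $n^{-1/2}$.
Apply Lemma \ref{encode} with size $n_0$, rank bound $\min\{r,n_0\}$ and $\epsilon=\frac12$.
For large $n$, it gives a pair $(\Omega_0,\X_0^*)$ of rank $r_0$ and type $D\ge n^{c_1r}$.

Call the first $n_0$ rows the core rows, and reveal $\Omega$ in three stages.
\begin{enumerate}
\item Reveal the core rows.
By Chernoff's inequality, with probability tending to one, each column pattern of $\Omega_0$ and the empty pattern occur in at least $\sqrt n/2$ columns.
Choose $n_0$ core columns reproducing $\Omega_0$, and move them to the front.
Choose also $r_0$ disjoint groups of $\lceil n^{1/3}\rceil$ other columns with the empty pattern, and call them anchor columns.
\item Reveal the rest of the core columns.
In the same way, we find $r_0$ disjoint groups of $\lceil n^{1/3}\rceil$ anchor rows outside the core.
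They are fully observed on the first $r_0$ core columns and unobserved on the other core columns.
\item Reveal the remaining entries.
Except with probability at most $2nr_0(1-\pi^{n_3})^{n^{1/3}}$, every noncore row has a fully observed tube in each group of anchor columns, and every noncore column has one in each group of anchor rows.
\end{enumerate}

Extend the factors $\mathcal L^*$ and $\mathcal R^*$ of $\X_0^*$ as follows.
Anchor rows and columns in group $i$ receive the $i$-th unit vector in every slice.
All other new rows and columns receive zero.

Consider the system $\PO(\Psi(z)-\Psi(z^*))=0$ for the extended factors.
The first $r_0$ columns fix the anchor rows of $\mathcal L$.
After substitution, the tubes from stage 3 fix all noncore columns of $\mathcal R$, and then all noncore rows of $\mathcal L$.
Each of these steps eliminates unknowns by linear equations.
Every other observation outside the core is now an identity, since it is either a product of fixed vectors or a product with a zero vector.
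What remains is the system of $(\Omega_0,\X_0^*)$, so the extended pair has type $D$.
Choose $\kappa$ so that $\|\X^*\|_\infty<c$, and apply Lemma \ref{normal}.
Permuting columns does not affect the conclusion. \qed

\section*{Appendix F. Proof of Theorem \ref{slow}}

Extend the coordinate $s$ in (\ref{nf}) to a smooth function on a small ball about $\X^*$ in the interior of $\B$.
Since $\X^*$ is the unique minimizer of a continuous function on $\B$, the set $\{h<\eta\}$ shrinks to $\X^*$ as $\eta\to0$.
For small $\eta$, define
\[
\mathbb O=\{\X:\ h(\X)<\eta,\ \ h(\X)<2s(\X)^{2D}\}.
\]
This set is open and contains the points of $\M$ with $y=0$ and small $s\ne0$.
Write $h_t=h(\X^t)$, $s_t=s(\X^t)$ and $\theta=\frac1{2D}$.
The implicit constants in Steps 1 and 2 do not depend on $\eta$ or on the sequence.

\textbf{Step 1. The set $\mathbb O$ is invariant.}
Let $\X^t\in\mathbb O$.
By (\ref{H1}) and (\ref{H2}),
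\begin{equation}\label{dec}
\dist(0,\partial H(\X^{t+1}))^2\le\frac{\nu^2}a(h_t-h_{t+1})\le\frac{\nu^2\eta}a.
\end{equation}
For small $\eta$, Lemma \ref{ident} gives $\X^{t+1}\in\M$.
Also, (\ref{H1}) gives $|s_{t+1}-s_t|\lesssim\sqrt{h_t}\lesssim|s_t|^D$.
As $s_t\ne0$ and $D\ge2$, the ratio $s_{t+1}/s_t$ tends to one uniformly as $\eta\to0$.

Suppose $h_{t+1}\ge2s_{t+1}^{2D}$.
Then (\ref{nf}) and (\ref{dec}) give $h_{t+1}\le2\|y_{t+1}\|^2\lesssim h_t-h_{t+1}$.
So $h_{t+1}\le\vartheta h_t$ for a fixed $\vartheta\in(0,1)$.
For small $\eta$, this yields $h_{t+1}<2\vartheta s_t^{2D}\le2s_{t+1}^{2D}$, a contradiction.
Hence $\X^t\in\mathbb O\cap\M$ for all $t\ge1$, and
\begin{equation}\label{horn}
0<(h_t/2)^\theta\le|s_t|\le h_t^\theta,\qquad\|\X^t-\X^*\|_F\asymp h_t^\theta.
\end{equation}

\textbf{Step 2. The time needed to reduce the objective.}
Suppose $1\le t<t'$ and $h_{t'}\le h_t/4$.
By (\ref{horn}), the Cauchy--Schwarz inequality and (\ref{H1}),
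\[
(2^{-\theta}-4^{-\theta})h_t^\theta\le|s_t-s_{t'}|\lesssim\sum_{j=t}^{t'-1}\|\X^{j+1}-\X^j\|_F\le\sqrt{(t'-t)h_t/a}.
\]
Therefore
\begin{equation}\label{time}
t'-t\gtrsim h_t^{2\theta-1}.
\end{equation}
Since $2\theta<1$, this excludes $t'=t+1$ when $\eta$ is small.
Thus $h_{t+1}>h_t/4$ for all $t\ge1$.

\textbf{Step 3. The rate.}
By (\ref{nf}), (\ref{dec}) and Step 2, we have $h_t-h_{t+1}\gtrsim h_{t+1}^{2-2\theta}\gtrsim h_t^{2-2\theta}$.
The convexity of $x\mapsto x^{2\theta-1}$ gives $h_{t+1}^{2\theta-1}-h_t^{2\theta-1}\gtrsim1$.
Hence $h_t\lesssim t^{-1/(1-2\theta)}$.

For the reverse bound, let $t'$ be large, and let $t\ge1$ be the last index with $h_t\ge4h_{t'}$.
Then $t<t'$ and $h_t<4h_{t+1}<16h_{t'}$.
Now (\ref{time}) gives $t'\gtrsim h_{t'}^{2\theta-1}$.
Thus $h_t\asymp t^{-1/(1-2\theta)}=t^{-D/(D-1)}$, and (\ref{horn}) gives $\|\X^t-\X^*\|_F\asymp t^{-1/(2D-2)}$. \qed

\end{document}
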